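# THE RISK QUADRANGLE THEOREM BY ELIMINATION OF ONE VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Quadrangle Theorem of Rockafellar and Uryasev connects regular measures of risk, deviation, regret and error on the space of square-integrable random variables. Its substantial assertion is that minimizing an error measure over constant shifts produces a closed convex deviation measure, with the minimum, when finite, attained on a compact interval. The proofs in the literature obtain this by bounding sequences of shifts and passing to subsequences.

We prove the whole theorem from the textbook fact that a closed convex functional is the supremum of its continuous affine minorants. The deviation is defined as the supremum of those minorants of the error that are unaffected by constant shifts, so it is closed and convex from the outset. One comparison between two minorants then identifies it with the minimum and displays the interval of minimizers. No sequence or compactness argument enters, and the limit conditions in the original axioms are not used.

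**Keywords:** *risk quadrangle, risk measures, deviation measures, error measures, regret measures, affine minorants, Fourier–Motzkin elimination.*

## 1 Introduction

A random cost $X$ can be assessed for its overall hazard, its variability, the displeasure it causes, or its distance from zero. Rockafellar and Uryasev [2013] expressed these assessments through measures of risk $\mathcal R$, deviation $\mathcal D$, regret $\mathcal V$ and error $\mathcal E$. Their Quadrangle Theorem says that, under axioms of "regularity," the four are linked as in Diagram 1. The constants that solve the two minimization problems there form the *statistic* $\mathcal S(X)$.

$$
\begin{array}{ccc}
\mathcal R(X)=\min_C\{C+\mathcal V(X-C)\} & \overset{\mp EX}{\longleftrightarrow} & \mathcal D(X)=\min_C\mathcal E(X-C)\\[4pt]
\uparrow & \mathcal S(X) & \uparrow\\[4pt]
\mathcal V(X) & \overset{\mp EX}{\longleftrightarrow} & \mathcal E(X)
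\end{array}
$$

<p align="center">Diagram 1: The Relationships to Be Proved</p>

The horizontal links only add or subtract an expectation. The work is in the vertical links, because an infimum of closed functionals need be neither attained nor closed.

The original proof handled this with an extra limit condition on $\mathcal E$. That condition yields an auxiliary convex function $\psi$ with $\mathcal E(X)\ge\psi(EX)$, which keeps sequences of shifts bounded. Rockafellar and Royset [2015, Lemma 2.1] showed that the condition is unnecessary: if $X^k$ converges and $\mathcal E(X^k-C^k)$ is bounded, then unboundedness of $C^k$ leads, after rescaling, to a contradiction. Attainment and closedness then follow through accumulation points. Theirs is the simplest earlier proof known to us. The survey of Royset [2025] states the theorem with this refinement, and Grechuk et al. [2026] carry the same lemma over to weaker "subregular" axioms.

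We proceed in the opposite order. We begin with a functional that is visibly closed and convex, and show that it equals the minimum. When $\mathcal E$ is written as a supremum of affine functionals, the condition $\mathcal E(X-C)\le c$ becomes a system of linear inequalities in the single unknown $C$. To solve it, one only has to check that each lower bound on $C$ lies below each upper bound. Diagram 2 shows what this saves.

| To be shown | Sequential proofs | Present proof |
|---|---|---|
| $\mathcal D$ is convex | argument on infimal projection | true by definition |
| $\mathcal D$ is closed | boundedness lemma and a subsequence | true by definition |
| the minimum is attained | boundedness lemma and a subsequence | lower bounds $\le$ upper bounds |
| $\mathcal S(X)$ is a compact interval | closedness, convexity and boundedness checked in turn | the same inequality |

<p align="center">Diagram 2: The Two Routes Compared</p>

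The price is the representation by affine minorants, which the sequential argument does not need. It is already the basis of the duality theory of the quadrangle, and here it also replaces the recession theorem quoted in the original treatment of monotonicity. A short proof of it is included.

The elimination device is classical. It is one step of Fourier–Motzkin elimination, given for infinite systems by Basu et al. [2015, Theorem 2.2], and the same comparison drives the extension step of the Hahn–Banach theorem. The dual formula for $\mathcal D$ is also known, being a form of the Envelope Theorem of Rockafellar and Uryasev [2013]. Our contribution is to take that formula as the starting point and obtain the Quadrangle Theorem from it by elimination.

Section 2 illustrates the method. Section 3 contains the definitions, the theorem and its complete proof. Section 4 records some by-products, on which the proof does not depend.

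## 2 Two Examples Showing the Mechanism

In the first example the whole argument can be carried out by hand.

**Example 1: Eliminating the Shift from a Range-Based Error.** Let there be finitely many scenarios $\omega$, all of positive probability, and let $\mathcal E(X)=\max_\omega|X(\omega)|$. This is the maximum of the linear functionals $X(\omega)$ and $-X(\omega)$. The condition $\mathcal E(X-C)\le c$ reads

$$X(\omega)-c\ \le\ C\ \le\ X(\omega')+c\quad\text{for all }\omega,\omega'.$$

A solution $C$ exists exactly when $\frac12[X(\omega)-X(\omega')]\le c$ for all $\omega,\omega'$. Thus $\mathcal D(X)$ is half the length of the range of $X$, and at $c=\mathcal D(X)$ the bounds close in on the midpoint of that range.

Each functional $\frac12[X(\omega)-X(\omega')]$ averages two minorants of $\mathcal E$ that respond to a shift in opposite directions, and the average does not respond at all. The second example shows why both directions are needed.

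**Example 2: A One-Sided Penalty.** The functional $E[\max\{0,X\}]$ is closed and convex but vanishes at negative constants. All its affine minorants are nondecreasing along the constants, so they impose no upper bound on $C$. If $X$ is square-integrable and not essentially bounded above, the infimum of $E[\max\{0,X-C\}]$ over $C$ is $0$ and is not attained.

A regular error measure is positive at both $1$ and $-1$, which rules this out.

## 3 The Theorem and Its Proof

Random variables belong to $\mathcal L^2=\mathcal L^2(\Omega)$ for an arbitrary probability space. Relations between them hold almost surely, real numbers are identified with constant random variables, and $\sup X$ is the essential supremum. A functional $\mathcal F:\mathcal L^2\to(-\infty,\infty]$ is

- *closed* if it is lower semicontinuous;
- *monotonic* if $X\le X'$ implies $\mathcal F(X)\le\mathcal F(X')$;
- *positively homogeneous* if $\mathcal F(0)=0$ and $\mathcal F(\lambda X)=\lambda\mathcal F(X)$ for $\lambda>0$.

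**Regular measures.** A regular measure of risk, deviation, regret or error is a closed convex functional satisfying the corresponding line below:

$$
\begin{array}{lll}
\text{risk:} & \mathcal R(C)=C\text{ for constants }C, & \mathcal R(X)>EX\text{ for nonconstant }X;\\
\text{deviation:} & \mathcal D(C)=0\text{ for constants }C, & \mathcal D(X)>0\text{ for nonconstant }X;\\
\text{regret:} & \mathcal V(0)=0, & \mathcal V(X)>EX\text{ for }X\ne0;\\
\text{error:} & \mathcal E(0)=0, & \mathcal E(X)>0\text{ for }X\ne0.
\end{array}\tag{3.1}
$$

The original definitions of error and regret also required, respectively,

$$\mathcal E(X^k)\to0\ \Longrightarrow\ EX^k\to0,\qquad\quad \mathcal V(X^k)-EX^k\to0\ \Longrightarrow\ EX^k\to0.\tag{3.2}$$

We prove the theorem both with and without this requirement.[1]

**Quadrangle Theorem.**

(a) *The equation $\mathcal R(X)=EX+\mathcal D(X)$ pairs the regular measures of risk bijectively with the regular measures of deviation. If either member of a pair is positively homogeneous, so is the other. Monotonicity of $\mathcal R$ is equivalent to*

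$$\mathcal D(X)\le\sup X-EX\quad\text{for all }X.\tag{3.3}$$

(b) *The equation $\mathcal V(X)=EX+\mathcal E(X)$ pairs the regular measures of regret bijectively with the regular measures of error. If either member of a pair is positively homogeneous, so is the other. Monotonicity of $\mathcal V$ is equivalent to*

$$\mathcal E(X)\le|EX|\quad\text{for all }X\le0.\tag{3.4}$$

(c) *If $\mathcal V$ is a regular measure of regret, then $\mathcal R(X)=\min_C\{C+\mathcal V(X-C)\}$ is a regular measure of risk. Positive homogeneity and monotonicity each pass from $\mathcal V$ to $\mathcal R$.*

(d) *If $\mathcal E$ is a regular measure of error, then $\mathcal D(X)=\min_C\mathcal E(X-C)$ is a regular measure of deviation. Positive homogeneity passes from $\mathcal E$ to $\mathcal D$, and (3.4) implies (3.3).*

(e) *In (c) and (d), whenever the minimand is finite for some $C$, its minimizers form a nonempty compact interval. For $\mathcal V$ and $\mathcal E$ paired as in (b), the two problems have the same set of minimizers $\mathcal S(X)$, and $\mathcal S(X+C)=\mathcal S(X)+C$ for all constants $C$.*

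The theorem is due to Rockafellar and Uryasev [2013]. Positively homogeneous forerunners of (a), (c) and (d) are in Rockafellar et al. [2006], Krokhmal [2007] and Rockafellar et al. [2008], respectively. None of those results is used below.

**Minorants and slopes.** By a *minorant* of $\mathcal F$ we always mean a continuous affine functional $A\le\mathcal F$. Our one tool is the following standard fact; see Ekeland and Temam [1976, Chapter I, Proposition 3.1].[2]

$$\text{A closed convex }\mathcal F:\mathcal L^2\to(-\infty,\infty]\text{ is the pointwise supremum of its minorants.}\tag{3.5}$$

The *slope* of $A$ is the number $s_A=A(1)-A(0)$, so that

$$A(X-C)=A(X)-s_AC.$$

**Elimination Theorem.** *Let $\mathcal E:\mathcal L^2\to[0,\infty]$ be closed and convex with $\mathcal E(0)=0$. Suppose that $\mathcal E>0$ at some positive constant and at some negative constant. Define*

$$\mathcal D(X)=\sup\{A(X)\mid A\text{ is a minorant of }\mathcal E\text{ with }s_A=0\}.\tag{3.6}$$

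*Then $\mathcal D(X)=\min_C\mathcal E(X-C)$ for every $X$. When this value is finite, the minimizers form a nonempty compact interval.*

**Proof.** Slopes of both signs occur. Indeed, if $\mathcal E(a)>0$ for a constant $a$, then (3.5) gives a minorant with $A(a)>0\ge A(0)$, so that $s_Aa>0$.

Fix $X$ and put $c=\mathcal D(X)$. We have $c\ge0$, because the zero functional is a minorant. A minorant of slope zero satisfies $A(X)=A(X-C)\le\mathcal E(X-C)$, so $c\le\mathcal E(X-C)$ for every $C$. This settles the case $c=\infty$.

Let $c$ be finite. By (3.5), the inequality $\mathcal E(X-C)\le c$ holds exactly when $A(X-C)\le c$ for all minorants $A$. Those of slope zero satisfy this by the definition of $c$. For any other, let $C_A=(A(X)-c)/s_A$ be the shift at which $A(X-C_A)=c$. Its inequality says $C\ge C_A$ if $s_A>0$, and $C\le C_A$ if $s_A<0$. Therefore

$$\mathcal E(X-C)\le c\quad\Longleftrightarrow\quad \sup_{s_A>0}C_A\ \le\ C\ \le\ \inf_{s_B<0}C_B.\tag{3.7}$$

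Now take minorants $A,B$ with $s_A>0>s_B$. Some combination $M=\lambda A+(1-\lambda)B$ with $0<\lambda<1$ has slope zero, and it is again a minorant. Hence

$$\lambda A(X-C_B)+(1-\lambda)c=M(X-C_B)=M(X)\le c.$$

This gives $A(X-C_B)\le c$, that is, $C_A\le C_B$. Since both signs occur, the two bounds in (3.7) are finite and correctly ordered. So $c$ is the minimum, and (3.7) is the interval of minimizers. ∎

The rest is a matter of reading off the assertions.

**Proof of the Quadrangle Theorem.**

*Parts (a) and (b).* The expectation is continuous and linear, so adding or subtracting it preserves closedness, convexity and positive homogeneity. It interchanges the first two lines of (3.1), the last two lines of (3.1), and the two conditions in (3.2). This gives both bijections, with or without (3.2).

For monotonicity, let $\mathcal F$ be $\mathcal R$ or $\mathcal V$. We claim that

$$\mathcal F\text{ is monotonic}\quad\Longleftrightarrow\quad\mathcal F(Y)\le0\text{ for all }Y\le0.\tag{3.8}$$

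The forward implication follows from $\mathcal F(0)=0$. Conversely, assume the right side and take a minorant $A$ and $Y\le0$. Then $A(0)+t[A(Y)-A(0)]=A(tY)\le0$ for every $t>0$, which forces $A(Y)-A(0)\le0$. So every minorant is monotonic, and by (3.5) so is $\mathcal F$.

For $\mathcal F=\mathcal V$, the right side of (3.8) is (3.4). For $\mathcal F=\mathcal R$, condition (3.3) says $\mathcal R(X)\le\sup X$, which implies the right side of (3.8). Conversely, a monotonic $\mathcal R$ satisfies $\mathcal R(X)\le\mathcal R(\sup X)=\sup X$ when $\sup X$ is finite, and otherwise there is nothing to prove.

*Part (d).* The Elimination Theorem applies because $\mathcal E(\pm1)>0$. Thus the minimum is attained, and by (3.6) $\mathcal D$ is closed and convex. For constant $X$ the minimum is $\mathcal E(0)=0$. For nonconstant $X$ it equals $\mathcal E(X-C)$ for some $C$, and this is positive because $X-C\ne0$.

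If $\mathcal E$ is positively homogeneous, then $\mathcal D(\lambda X)=\min_C\mathcal E(\lambda X-\lambda C)=\lambda\mathcal D(X)$ for $\lambda>0$. If (3.4) holds and $\sup X$ is finite, then $\mathcal D(X)\le\mathcal E(X-\sup X)\le\sup X-EX$, which gives (3.3).

*Parts (c) and (e).* For $\mathcal V$ and $\mathcal E$ paired as in (b),

$$C+\mathcal V(X-C)=EX+\mathcal E(X-C)\quad\text{for all }C.$$

The two problems therefore have the same minimizers, and $\mathcal R(X)=EX+\mathcal D(X)$. All of (c) follows by applying (b), (d) and (a) in turn. The interval in (e) is (3.7). Finally, adding a constant to $X$ translates the function $C\mapsto\mathcal E(X-C)$, and hence its set of minimizers, by that constant. ∎

---

[1] Condition (3.2) is a real restriction. On $\Omega=[0,1]$ with Lebesgue measure, $\mathcal E(X)=\int_0^1\omega|X(\omega)|\,d\omega$ is closed convex and satisfies (3.1). But $X^k=k\mathbf 1_{[0,1/k]}$ has $EX^k=1$ and $\mathcal E(X^k)=1/(2k)$.

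[2] Here is the usual nearest-point proof in the case we need. After subtracting $EX$ if necessary, our functionals have $\mathcal F\ge0$ and $\mathcal F(0)=0$. Given a real $c<\mathcal F(X)$, let $(Z,r)$ be the point of the closed convex epigraph of $\mathcal F$ nearest to $(X,c)$ in $\mathcal L^2\times\mathbb R$. Let $d>0$ be its distance from $(X,c)$, and put $a=r-c$. The nearest-point inequality is $E[(X-Z)(Y-Z)]+ar\le at$ for all $(Y,t)$ in the epigraph. Since $t$ can be arbitrarily large, $a\ge0$. Since $t\ge0$, the functional $A(Y)=(E[(X-Z)(Y-Z)]+ar)/(a+\varepsilon)$ is a minorant for every $\varepsilon>0$. Its value $A(X)=(d^2+ac)/(a+\varepsilon)$ exceeds $c$ once $\varepsilon c<d^2$.

## 4 Dual Formulas and Weaker Axioms

**Envelopes and the statistic.** Let $\mathcal V$ be a regular measure of regret, with conjugate $\mathcal V^*(Q)=\sup_X\{E[XQ]-\mathcal V(X)\}$. The minorants of the paired error measure are the functionals $E[XQ]-EX-b$ with real $b\ge\mathcal V^*(Q)$, and their slopes are $EQ-1$. So (3.6) already contains the known envelope formula

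$$\mathcal R(X)=\sup_{EQ=1}\{E[XQ]-\mathcal V^*(Q)\}.\tag{4.1}$$

When $\mathcal R(X)$ is finite, (3.7) also gives the endpoints of the statistic. With $Q$ ranging over the set where $\mathcal V^*$ is finite,

$$\mathcal S(X)=\left[\ \sup_{EQ>1}\frac{E[XQ]-\mathcal V^*(Q)-\mathcal R(X)}{EQ-1},\ \ \inf_{EQ<1}\frac{E[XQ]-\mathcal V^*(Q)-\mathcal R(X)}{EQ-1}\ \right].\tag{4.2}$$

These are the Lagrange multipliers for the constraint $EQ=1$ in (4.1), in line with the duality for expected utility in Ben-Tal and Teboulle [2007].

**Subregularity.** Grechuk et al. [2026] allow error measures that vanish at some nonzero variables. They keep closedness, convexity, nonnegativity and $\mathcal E(0)=0$, but ask only that each $X\ne0$ have $\mathcal E(\lambda X)>0$ for some $\lambda>0$. The Elimination Theorem applies to these as it stands.

Only the positivity step in the proof of (d) changes. The conclusion now is that each nonconstant $X$ has $\mathcal D(\lambda X)>0$ for some $\lambda>0$. To see this, suppose $\mathcal D(\lambda X)=0$ for all $\lambda>0$. The sets

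$$\{C\mid\mathcal E(\lambda(X-C))=0\}=\lambda^{-1}\mathcal S(\lambda X)$$

are nonempty compact intervals. By convexity and $\mathcal E(0)=0$, they shrink as $\lambda$ grows, so they share a point $C$. The assumption on $\mathcal E$ then forces $X=C$.

## References

Basu, A., Martin, K., and Ryan, C. T. (2015) "Projection: a unified approach to semi-infinite linear programs and duality in convex programming," *Mathematics of Operations Research* **40**, 146–170. Theorem numbering as in arXiv:1304.3030.

Ben-Tal, A., and Teboulle, M. (2007) "An old-new concept of convex risk measures: the optimized certainty equivalent," *Mathematical Finance* **17**, 449–476.

Ekeland, I., and Temam, R. (1976) *Convex Analysis and Variational Problems*, North-Holland, Amsterdam.

Grechuk, B., Malandii, A., Rockafellar, R. T., and Uryasev, S. (2026) "The risk quadrangle in optimization: an overview with recent results and extensions," arXiv:2603.27370.

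Krokhmal, P. A. (2007) "Higher moment coherent risk measures," *Quantitative Finance* **7**, 373–387.

Rockafellar, R. T., and Royset, J. O. (2015) "Measures of residual risk with connections to regression, risk tracking, surrogate models, and ambiguity," *SIAM Journal on Optimization* **25**, 1179–1208.

Rockafellar, R. T., and Uryasev, S. (2013) "The fundamental risk quadrangle in risk management, optimization and statistical estimation," *Surveys in Operations Research and Management Science* **18**, 33–53.

Rockafellar, R. T., Uryasev, S., and Zabarankin, M. (2006) "Generalized deviations in risk analysis," *Finance and Stochastics* **10**, 51–74.

Rockafellar, R. T., Uryasev, S., and Zabarankin, M. (2008) "Risk tuning with generalized linear regression," *Mathematics of Operations Research* **33**, 712–729.

Royset, J. O. (2025) "Risk-adaptive approaches to stochastic optimization: a survey," *SIAM Review* **67**; arXiv:2212.00856.
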